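# A Short Proof of Global Convergence for Mixed Linear Regression with Multiple Components

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Zhong, Jain and Dhillon that a tensor initialization, followed by gradient descent on a product of squared residuals, recovers a noiseless mixture of $K$ linear regressions in $\mathbb R^d$. We give a short, elementary proof for the same algorithm. It rests on two observations. First, the gradient only has to be compared with one fixed linear map. Second, every scalar weight that must be averaged depends on at most $2K$ Gaussian coordinates, so a single conditioning argument supplies all the concentration. The proof uses no matrix Bernstein inequality and includes the analysis of the tensor power method. For a fixed number of components, conditioning and step size, it also lowers the sample complexity from $O(d\log^{2K+3}d)$ to $O(d\log^{K-1}d)$.

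## 1 Introduction

In mixed linear regression (MLR), each response comes from one of $K$ unknown linear models, and we are not told which. Zhong, Jain and Dhillon [15] proposed to fit $w=[w_1;\dots;w_K]$ to a sample $\Omega$ by minimizing

$$f_\Omega(w)=\frac1{|\Omega|}\sum_{i\in\Omega}\prod_{k=1}^K\big(y_i-\langle w_k,x_i\rangle\big)^2. \tag{1}$$

(We divide their objective by $|\Omega|$ so that the step size is a constant.) Their algorithm starts from a tensor estimate, takes $O(\log d)$ gradient steps on fresh batches, and then keeps descending on one last batch.

Their main theorem [15, Theorem 4] concerns a small constant step size and $N$ of order $d(K\log d)^{2K+3}$ or larger. It states that, with probability $1-O(Kd^{-2}\log d)$, the algorithm reaches relative error $\epsilon$ in $O(\log(d/\epsilon))$ steps. The sample size does not depend on $\epsilon$.

The proof in [15] bounds the empirical Hessian, block by block, on a tiny ball around an arbitrary point near the truth. It then covers the segment from each iterate to the truth with $d^{K-1}$ such balls. Together with the initialization, this takes twelve lemmata, among them three separate truncated matrix Bernstein arguments. It also imports the perturbation theorem for the robust tensor power method [1].

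Our proof has four short lemmata and imports only textbook facts. Our contributions are as follows.

**(1) Local convergence.** We show that $\nabla f_\Omega(w^*+h)$ is close to $Hh$, where $H$ is a deterministic block diagonal matrix. One expansion proves this for both phases of the descent. Hessians away from the truth, their off-diagonal blocks and the covering of segments are not needed.

**(2) Concentration.** We condition on the few coordinates of $x$ that the responses and residuals depend on. The remaining coordinates are then Gaussian with fixed weights. The resulting lemma covers the gradients and all the moments used in the initialization.

**(3) Initialization.** The theorem already allows constants exponential in $K$, so errors may be allowed to multiply at each of the $K$ deflations. The tensor power method then needs only a scalar recursion.

## 2 Related Work

**Mixed Linear Regression.** The objective, the algorithms and the plan of the two-phase descent are those of [15]. We know of no other proof of their theorem. Other recovery results concern different algorithms. Yi, Caramanis and Sanghavi [14] combine tensors with alternating minimization, at a cost polynomial in $K$ and cubic in $d$. Li and Liang [10] allow unequal covariances, with a sample size that grows with $\log(1/\epsilon)$. Kwon and Caramanis [9] analyze EM locally. Cao, Qi and Wang [3] obtain exact recovery in polynomial time without separation, but do not give near-linear bounds.

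**Tensor Methods.** Moment methods for MLR appear in [4, 12]. Our comparison of the whitened tensor with an orthogonal one is a short form of the argument in [4, 8, 15]. The robust tensor power method, and its analysis through the squaring of coordinates, are from Anandkumar et al. [1]. They point out that a naive treatment of deflation accumulates errors, and they show how to avoid this. The naive treatment is enough here. Our argument for subspace iteration is classical; see [7].

**Gaussian Estimates.** Separating the signal directions from their orthogonal complement is standard in phase retrieval [2] and in analyses with sample splitting [5]. Bounding a product of linear forms from below by averaging its logarithm comes from work on polarization constants; see [11]. Frenkel [6] proved the sharp inequality for products of Gaussian squares, which we do not need.

## 3 Mixed Linear Regression with Multiple Components

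Let $K\ge2$. The samples are independent copies of $(x,y)$, where

$$\mathbb P(z=k)=p_k,\qquad x\sim\mathcal N(0,I_d)\ \text{ independent of }z,\qquad y=\langle w_z^*,x\rangle. \tag{2}$$

We normalize $\max_k\|w_k^*\|=1$. This loses nothing, since multiplying $y$ by $c>0$ and the step size by $c^{2-2K}$ multiplies all iterates by $c$. Put

$$M=\sum_kp_kw_k^*w_k^{*T},\qquad \sigma=\text{the $K$-th largest eigenvalue of }M.$$

**Assumption 1.** $\sigma>0$.

All our constants depend only on $K$ and $\sigma$. In [15], $K$ and $p_{\min}=\min_kp_k$ are constants, and their Assumption 1 makes $\sigma/\operatorname{tr}M$ a constant. Since $\operatorname{tr}M\ge p_{\min}$, their hypotheses bound $\sigma$ below independently of $d$.

Let $\Delta_{\min}$ and $\Delta_{\max}$ be the smallest and largest values of $\|w_j^*-w_k^*\|$ for $j\ne k$. Take a unit vector $v$ in the range of $M$ orthogonal to all $w_j^*$ with $j\ne k$. Then $\sigma\le p_k\langle v,w_k^*\rangle^2=p_k\langle v,w_k^*-w_j^*\rangle^2$. Hence

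$$\sigma\le p_{\min}\le 1/K,\qquad \sqrt\sigma\le\Delta_{\min}\le\Delta_{\max}\le2. \tag{3}$$

**Notation.** We write $\mathbb E_\Omega$ for the average over $\Omega$, and $\ell=\log(ed)$. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. For a third-order tensor $\mathcal T$, we write $\mathcal T(A,B,C)$ for its contraction with $A,B,C$ in the three modes.

"W.h.p." means with probability at least $1-d^{-P}$, for any prescribed constant $P\ge1$. Constants $C$ and $C_0$ depend only on $P$. As $2\le K\le d$, an intersection of $K^{O(1)}$ such events again holds w.h.p.

We write $A\lesssim B$ if $A\le\sigma^{-CK}B$ for some $C$. We write $A\gg B$ if $A\ge\sigma^{-CK}B$ for a sufficiently large $C$. By (3), this notation absorbs factors $K^{O(K)}$, $p_{\min}^{-O(K)}$ and $\Delta_{\min}^{-O(K)}$. We do not optimize these factors.

### 3.1 Local Linearization

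Define

$$a_k=2\cdot\mathbf 1\{z=k\}\prod_{j\ne k}\langle w_k^*-w_j^*,x\rangle^2,\qquad H_k=\mathbb E[a_kxx^T],\qquad H=\operatorname{diag}(H_1,\dots,H_K).$$

The matrix $H$ is the population Hessian at $w^*$. Lemma 2 shows that $\alpha I\preceq H\preceq\beta I$, where

$$\alpha=2p_{\min}4^{-K}\Delta_{\min}^{2K-2},\qquad \beta=2(2K)^K\Delta_{\max}^{2K-2}.$$

By (3), $1\le1/\alpha\lesssim1$ and $\beta\lesssim1$. The descent is governed by the inequality

$$\|\nabla f_\Omega(w^*+h)-Hh\|\le\tfrac\alpha2\|h\|. \tag{4}$$

**Theorem 1 (Linearization).** *There is $C_0\ge1$ such that the following hold with $\rho=\sigma^{C_0K}$.*

*(i) If $|\Omega|\gg d$ and $h$ is fixed with $\|h\|\le\rho$, then (4) holds w.h.p.*

*(ii) If $|\Omega|\gg d\ell^{K-1}$, then w.h.p. (4) holds for all $h$ with $\|h\|\le\rho\,d^{-C_0K}$.*

Part (i) serves the fresh batches, and part (ii) serves the batch that is reused. The proof is in Appendix A.2.

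Given independent batches $\Omega^{(1)},\dots,\Omega^{(T_0+1)}$, the descent of [15] is

$$w^{(t)}=w^{(t-1)}-\eta\nabla f_{\Omega^{(\min\{t,\,T_0+1\})}}\big(w^{(t-1)}\big),\qquad t\ge1. \tag{5}$$

**Theorem 2 (Convergence of Gradient Descent).** *Let $0<\eta\le1/\beta$ and $T_0\ge2C_0K\log d/(\eta\alpha)$. Suppose $|\Omega^{(t)}|\gg d$ for $1\le t\le T_0$, and $|\Omega^{(T_0+1)}|\gg d\ell^{K-1}$. Let $w^{(0)}$ be independent of these batches, with $\|w^{(0)}-w^*\|\le\rho$. Then, with probability at least $1-(T_0+1)d^{-P}$,*

$$\|w^{(t)}-w^*\|\le(1-\eta\alpha/2)^t\rho\qquad\text{for all }t\ge0.$$

The range of $\eta$ contains the step size of [15, Theorem 2], after our normalization of (1). The proof is in Appendix A.3.

### 3.2 Initialization via Tensor Method

We recall the initialization of [15], with its two subroutines written out. The parameters $J$ and $L$ count power iterations and random restarts.

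**Algorithm 1 (Initialization).** The input consists of disjoint samples $\Omega_{M_2},\Omega_2,\Omega_3$.

1. Let $\hat M=\frac12\mathbb E_{\Omega_{M_2}}[y^2(xx^T-I)]$. Run $J$ steps of the power method from a standard Gaussian $G\in\mathbb R^{d\times K}$. This gives an orthonormal basis $Y$ of the range of $\hat M^JG$.
2. With $\tilde x=Y^Tx$, compute
$$\hat R_2=\tfrac12\mathbb E_{\Omega_2}\big[y^2(\tilde x\tilde x^T-I)\big],$$
$$\hat R_3=\tfrac16\mathbb E_{\Omega_3}\Big[y^3\Big(\tilde x^{\otimes3}-\sum_{j=1}^K(\tilde x\otimes e_j\otimes e_j+e_j\otimes\tilde x\otimes e_j+e_j\otimes e_j\otimes\tilde x)\Big)\Big].$$
3. Set $\hat W=\hat R_2^{-1/2}$ and $\mathcal T=\hat R_3(\hat W,\hat W,\hat W)$.
4. Apply the robust tensor power method [1]. A *run* consists of $J$ steps $\theta\leftarrow\mathcal T(I,\theta,\theta)/\|\mathcal T(I,\theta,\theta)\|$, and is discarded if a denominator vanishes. For $k=1,\dots,K$:
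   - Make $L$ runs from independent uniform unit vectors, and keep the endpoint with the largest $\mathcal T(\theta,\theta,\theta)$.
   - Make one more run from that endpoint to obtain $\hat v_k$.
   - Set $\hat\lambda_k=\mathcal T(\hat v_k,\hat v_k,\hat v_k)$, and replace $\mathcal T$ by $\mathcal T-\hat\lambda_k\hat v_k^{\otimes3}$.
5. Return $w_k^{(0)}=Y\hat W^{-1}\hat\lambda_k\hat v_k$.

**Theorem 3 (Initialization).** *Let $0<\delta\le1$, $J\gg\ell+\log(1/\delta)$ and $L\gg\ell$. Suppose*

$$|\Omega_{M_2}|\gg\delta^{-2}d\ell,\qquad|\Omega_2|\gg\delta^{-2}\ell^3,\qquad|\Omega_3|\gg\delta^{-2}\ell^4.$$

*Then w.h.p. $\|w^{(0)}-w^*\|\le\delta$, after relabeling the components.*

For constant $\delta$, the orders $d\log^2d$, $d\log^2d$ and $\log^4d$ prescribed in [15] meet these requirements. The proof is in Appendix B.2.

### 3.3 Global Convergence Algorithm

**Algorithm 2 (Gradient Descent for MLR [15]).** Split the data into $\Omega^{(0)},\dots,\Omega^{(T_0+1)}$. Compute $w^{(0)}$ from $\Omega^{(0)}$ by Algorithm 1. Iterate (5) and return $w^{(T)}$.

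**Theorem 4 (Global Convergence Guarantee).** *Draw $N$ samples from (2) under Assumption 1. Let $0<\eta\le1/\beta$ and $T_0=\lceil2C_0K\log d/(\eta\alpha)\rceil$. If*

$$N\gg d\,\big(\ell^{K-1}+\ell/\eta\big),$$

*then the data can be split as Theorems 2 and 3 require, with $\delta=\rho$. Fix any such split and $J,L\gg\ell$. With probability at least $1-(T_0+2)d^{-P}$, after relabeling the components,*

$$\|w^{(T)}-w^*\|\le\epsilon\,\Delta_{\min}$$

*simultaneously for all $\epsilon>0$ and all $T\ge\max\{T_0,\ 2\log(1/\epsilon)/(\eta\alpha)\}$.*

The proof is in Appendix B.3.

To recover [15, Theorem 4], take $P=2$ and regard $K,\sigma,\eta$ as constants, as is done there. The failure probability is $O(d^{-2}\log d)$, and $T=O(\log(d/\epsilon))$. The sample requirement is $O(d\log^{K-1}d)$, which is below $O(d(K\log d)^{2K+3})$. When $\sigma\ge K^{-O(1)}$, the factors hidden by $\gg$ are $K^{O(K)}$, which [15] abbreviates as $K^K$. The running time remains $O(Nd\log(d/\epsilon))$, because $\hat M$ can be applied without being formed.

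# Appendix

## A Proofs of Local Convergence

We use two forms of the scalar Bernstein inequality [13, Section 2.8]. Each holds with probability at least $1-2e^{-t}$. For i.i.d. $X_i$ with $|X_i|\le B$ and $\mathbb EX_i^2\le v$,

$$\Big|\frac1n\sum_{i=1}^nX_i-\mathbb EX_1\Big|\le C\Big(\sqrt{vt/n}+Bt/n\Big). \tag{6}$$

For fixed $s\in\mathbb R^n$ and independent standard normal $g_i$,

$$\Big|\sum_{i=1}^ns_i(g_i^2-1)\Big|\le C\big(\|s\|_2\sqrt t+\|s\|_\infty t\big). \tag{7}$$

In particular, a standard Gaussian vector in $\mathbb R^q$ has squared norm at most $C(q+t)$ with that probability.

We also use two facts about nets [13, Sections 4.2 and 4.4]. The unit sphere of $\mathbb R^q$ has a $\gamma$-net of at most $(1+2/\gamma)^q$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on a $1/4$-net.

### A.1 Some Lemmata

Fix a subspace $V\subset\mathbb R^d$ of dimension at most $2K$. Write $x=\xi+\zeta$ with $\xi\in V$ and $\zeta\in V^\perp$. Then $\zeta$ is a standard Gaussian on $V^\perp$, independent of $(z,\xi)$.

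A *weight of degree $m$*, where $1\le m=O(K)$, is a function $s=s(z,\xi)$ with $|s|\lesssim(1+\|\xi\|)^m$. The moments of $\|\xi\|$ of order $O(K)$ are at most $K^{O(K)}$, so every weight has $\mathbb Es^2\lesssim1$.

The following lemmata are proved in Appendix A.4.

**Lemma 1 (Weighted Averages).** *Let $s$ be a weight of degree $m$, let $n=|\Omega|$, and let $0<\delta\le1$. Each of the following holds w.h.p.*

*(a) If $n\gg\delta^{-2}\ell^{m/2+1}$, then $|\mathbb E_\Omega s-\mathbb Es|\le\delta$.*

*(b) If $n\gg\delta^{-2}d$, then $\|\mathbb E_\Omega[sx]-\mathbb E[sx]\|\le\delta$.*

*(c) If $n\gg\delta^{-2}d\ell^{m/2}$, then $\|\mathbb E_\Omega[sxx^T]-\mathbb E[sxx^T]\|\le\delta$.*

**Lemma 2.** $\alpha I\preceq H\preceq\beta I$.

### A.2 Proof of Theorem 1

Let $0<\|h\|\le1$, and let $V$ be the span of all $w_k^*$ and $h_k$. (For $h=0$, both sides of (4) vanish.) At $w^*+h$ the residuals are

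$$r_j=\langle w_z^*-w_j^*,\xi\rangle-\langle h_j,\xi\rangle.$$

The $k$-th block of $\nabla f_\Omega(w^*+h)$ is $\mathbb E_\Omega[s_kx]$, where $s_k=-2r_k\prod_{j\ne k}r_j^2$.

Expand this product of $2K-1$ factors in powers of $h$. The factor $r_z=-\langle h_z,\xi\rangle$ occurs once if $z=k$ and twice otherwise. So there is no constant term, and the linear term is $a_k\langle h_k,x\rangle$. The two parts of each factor are bounded by $2\|\xi\|$ and $\|h\|\|\xi\|$. Therefore

$$s_k=a_k\langle h_k,x\rangle+b_k,\qquad |b_k|\le2\|h\|^2(3\|\xi\|)^{2K-1}. \tag{8}$$

Put $\delta=\alpha/(4K)$. It suffices to show that $\|\mathbb E_\Omega[s_kx]-H_kh_k\|\le2\delta\|h\|$ for each $k$.

(i) By (8), $s_k/\|h\|$ is a weight of degree $2K-1$. By Lemma 1(b), $\mathbb E_\Omega[s_kx]$ is w.h.p. within $\delta\|h\|$ of its mean. Since $\zeta$ is centered and independent of $b_k$, that mean is $H_kh_k+\mathbb E[b_k\xi]$. By (8), $\|\mathbb E[b_k\xi]\|\lesssim\|h\|^2$. This is at most $\delta\|h\|$ when $\|h\|\le\rho$ and $C_0$ is large.

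(ii) The function $a_k$ is a weight of degree $2K-2$ for the span of the $w_j^*$ alone. By Lemma 1(c) and Markov's inequality, w.h.p.

$$\|\mathbb E_\Omega[a_kxx^T]-H_k\|\le\delta\quad\text{for all }k,\qquad \mathbb E_\Omega\|x\|^{2K}\lesssim d^{K+C}.$$

These events do not involve $h$. On them, (8) and $\|\xi\|\le\|x\|$ give $\|\mathbb E_\Omega[b_kx]\|\lesssim d^{K+C}\|h\|^2$ for all $\|h\|\le1$. This is at most $\delta\|h\|$ when $\|h\|\le\rho\,d^{-C_0K}$ and $C_0$ is large. Adding the two errors gives the claim. ∎

### A.3 Proof of Theorem 2

By Lemma 2, $\|I-\eta H\|\le1-\eta\alpha$. Whenever (4) holds, it follows that

$$\|h-\eta\nabla f_\Omega(w^*+h)\|\le\|(I-\eta H)h\|+\tfrac{\eta\alpha}2\|h\|\le(1-\eta\alpha/2)\|h\|.$$

For each $t\le T_0$, condition on $w^{(0)}$ and the earlier batches, and apply Theorem 1(i) to $h=w^{(t-1)}-w^*$. By induction, all these steps contract, except with probability $T_0d^{-P}$. The error is then at most $\rho e^{-\eta\alpha T_0/2}\le\rho\,d^{-C_0K}$. On the single event of Theorem 1(ii), all later steps contract as well. ∎

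### A.4 Proofs of the Lemmata

#### A.4.1 Proof of Lemma 1

After rescaling $\delta$, it suffices to bound each error by $\lesssim\delta$. Write $n=\tau n_0$, where $n_0$ is $\ell^{m/2+1}$, $d$ or $d\ell^{m/2}$ in the three cases. Thus $\tau\gg\delta^{-2}$.

Let $\mathcal E$ be the event $\|\xi\|^2\le CK\log(nd)$, with $C$ so large that $\mathbb P(\mathcal E^c)\le(nd)^{-P}$. W.h.p. all $n$ samples satisfy it. We have $\log(nd)\le\log\tau+O(K\ell)$ and $\log\tau\le m\tau^{1/m}$. Hence

$$|s|\lesssim\log^{m/2}(nd)\lesssim\sqrt\tau\,\ell^{m/2}\qquad\text{on }\mathcal E. \tag{9}$$

(a) Replace $s$ by $s\mathbf 1_{\mathcal E}$. W.h.p. the sample average is unchanged. By Cauchy–Schwarz, the mean changes by $\lesssim n^{-1/2}\le\delta$. By (9) and (6) with $t=C\ell$, the remaining error is

$$\lesssim\sqrt{\ell/n}+\sqrt\tau\,\ell^{m/2+1}/n\le2\tau^{-1/2}\lesssim\delta.$$

In (b) and (c) we have $n\gg\delta^{-2}d$. Since $\ell^q\le q^qed$ for $q\ge1$, part (a) now applies to every weight of degree $O(K)$. In particular, $\mathbb E_\Omega s^2\lesssim1$ w.h.p.

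(b) Part (a) controls the at most $2K$ coordinates of $\mathbb E_\Omega[s\xi]$. Also $\mathbb E[s\zeta]=0$. Given all $(z_i,\xi_i)$, the vector $\mathbb E_\Omega[s\zeta]$ is a centered Gaussian on $V^\perp$ with covariance $(\mathbb E_\Omega s^2/n)I$. So w.h.p. its norm is $\lesssim\sqrt{d/n}\le\delta$.

(c) Let $D$ be the error matrix. For a unit vector $v\in V$, part (b) with the weight $s\langle v,\xi\rangle$ gives $\|Dv\|\le\delta$. Apply this to an orthonormal basis of $V$. Since $D$ is symmetric, only its block on $V^\perp\times V^\perp$ remains. That block is

$$(\mathbb E_\Omega s-\mathbb Es)I+\mathbb E_\Omega[s(\zeta\zeta^T-I)].$$

Part (a) bounds the first term. For the second, condition on all $(z_i,\xi_i)$. Its quadratic form at a fixed unit vector of $V^\perp$ is $\frac1n\sum_is(z_i,\xi_i)(g_i^2-1)$, with independent standard normal $g_i$. Apply (7) with $t=Cd$ at the at most $9^d$ points of a $1/4$-net. By (9) and $\mathbb E_\Omega s^2\lesssim1$, the norm is w.h.p.

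$$\lesssim\sqrt{d/n}+\sqrt\tau\,\ell^{m/2}d/n\le2\tau^{-1/2}\lesssim\delta.\qquad∎$$

#### A.4.2 Proof of Lemma 2

For a unit vector $v$,

$$v^TH_kv=2p_k\prod_{j\ne k}\|w_k^*-w_j^*\|^2\cdot\mathbb E[g_1^2\cdots g_K^2],$$

where the $g_j$ are standard normal and possibly dependent. Hölder's inequality bounds the expectation above by $\mathbb Eg_1^{2K}\le(2K)^K$. Jensen's inequality bounds it below by $\exp(K\,\mathbb E\log g_1^2)$. This is at least $4^{-K}$, because $\mathbb E\log g_1^2=-1.27\ldots>-\log4$. ∎

## B Proofs of Tensor Method for Initialization

### B.1 Some Lemmata

There is one lemma for each subroutine. Both are proved in Appendix B.4.

**Lemma 3 (Matrix Power Method).** *Suppose $\|\hat M-M\|\le\delta\le\sigma/3$ and $J\gg\ell+\log(1/\delta)$. Then w.h.p. over $G$, $\|(I-YY^T)M\|\le4\delta$.*

**Lemma 4 (Tensor Power Method).** *Let $v_1,\dots,v_K$ be an orthonormal basis of $\mathbb R^K$, and let $1\le\lambda_k\le\Lambda$. Suppose*

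$$\Big\|\mathcal T-\sum_k\lambda_kv_k^{\otimes3}\Big\|_F\le\gamma_0,\qquad(30\Lambda)^K\gamma_0\le10^{-4},\qquad2^{-J}\le\gamma_0,\qquad L\gg\ell.$$

*Then w.h.p. step 4 of Algorithm 1 gives $\|\hat\lambda_k\hat v_k-\lambda_kv_k\|\le(30\Lambda)^K\gamma_0$ for all $k$, after relabeling.*

### B.2 Proof of Theorem 3

After rescaling $\delta$, we may assume $1/\delta\gg1$ and prove an error bound $\lesssim\delta$. All estimates below hold w.h.p.

**Step 1. Moments.** Let $\mathrm{He}_2(t)=t^2-1$ and $\mathrm{He}_3(t)=t^3-3t$. For a unit vector $v$ and $q\in\{2,3\}$, Gaussian integration by parts, applied $q$ times, gives

$$\mathbb E\big[\langle w,x\rangle^q\,\mathrm{He}_q(\langle v,x\rangle)\big]=q!\,\langle w,v\rangle^q.$$

A symmetric tensor is determined by its values at $(v,\dots,v)$. So $\mathbb E\hat M=M$. Likewise, given $Y$ and writing $u_k=Y^Tw_k^*$, the means of $\hat R_2$ and $\hat R_3$ are

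$$R_2=\sum_kp_ku_ku_k^T=Y^TMY,\qquad R_3=\sum_kp_ku_k^{\otimes3}.$$

Lemma 1(a) and (c), with the weight $y^2$, give $\|\hat M-M\|\le\delta$. Next condition on $Y$, and let $V$ be spanned by its columns and the $w_k^*$. The entries of $\hat R_2$ and $\hat R_3$ are averages of weights of degree $4$ and $6$. Lemma 1(a) gives $\|\hat R_2-R_2\|\le\delta$ and $\|\hat R_3-R_3\|_F\le\delta$.

**Step 2. Subspace.** Each $w_k^*$ equals $Mv$ for some $v$ with $\|v\|\le1/\sigma$. So Lemma 3 gives

$$\|w_k^*-Yu_k\|\le4\delta/\sigma. \tag{10}$$

It also gives $\|M-YR_2Y^T\|\le8\delta$. By Weyl's inequality and $\|M\|\le1$, the eigenvalues of $\hat R_2$ lie in $[\sigma-9\delta,1+\delta]\subset[\sigma/2,2]$. Hence $\|\hat W\|\lesssim1$ and $\|\hat W^{-1}\|\lesssim1$.

**Step 3. Whitening.** Let $B$ be the square matrix with columns $\sqrt{p_k}\,\hat Wu_k$. Then $BB^T-I=\hat W(R_2-\hat R_2)\hat W$ has norm $\lesssim\delta$. So replacing the singular values of $B$ by $1$ changes $B$ by $\lesssim\delta$ and yields an orthogonal matrix. Call its columns $v_k$, and put $\lambda_k=p_k^{-1/2}\in[1,\sigma^{-1/2}]$. Then

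$$\|\hat Wu_k-\lambda_kv_k\|\lesssim\delta. \tag{11}$$

In Frobenius norm, $\mathcal T$ is within $\lesssim\delta$ of $R_3(\hat W,\hat W,\hat W)=\sum_kp_k(\hat Wu_k)^{\otimes3}$. By (11), it is therefore within $\lesssim\delta$ of $\sum_kp_k(\lambda_kv_k)^{\otimes3}=\sum_k\lambda_kv_k^{\otimes3}$.

Apply Lemma 4 with $\Lambda=\sigma^{-1/2}$ and $\gamma_0=\sigma^{-CK}\delta$, noting that $(30\Lambda)^K\lesssim1$. With (11), it gives $\|\hat\lambda_k\hat v_k-\hat Wu_k\|\lesssim\delta$. Multiplying by $Y\hat W^{-1}$ and using (10), we obtain $\|w_k^{(0)}-w_k^*\|\lesssim\delta$. ∎

### B.3 Proof of Theorem 4

We have $1/\rho\lesssim1$, $\ell^4\lesssim d$ and $T_0\lesssim\ell/\eta$. So the initialization needs $\lesssim d\ell$ samples, the fresh batches need $\lesssim d\ell/\eta$ in total, and the last batch needs $\lesssim d\ell^{K-1}$. The required split therefore exists.

By Theorem 3, $\|w^{(0)}-w^*\|\le\rho$ after relabeling, except with probability $d^{-P}$. Condition on $w^{(0)}$ and apply Theorem 2. Since $\rho\le\sqrt\sigma\le\Delta_{\min}$, we obtain

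$$\|w^{(T)}-w^*\|\le e^{-\eta\alpha T/2}\Delta_{\min}\le\epsilon\Delta_{\min}.\qquad∎$$

### B.4 Proofs of the Lemmata

#### B.4.1 Proof of Lemma 3

Write $\hat M=UDU^T+E$, where $D$ holds the top $K$ eigenvalues, $U$ holds their eigenvectors, and $EU=0$. By Weyl's inequality, $2\delta I\preceq D\preceq2I$ and $\|E\|\le\delta$.

The matrix $A=U^TG$ is a $K\times K$ standard Gaussian matrix. The length of each column of $A^{-1}$ is the reciprocal of the distance from one row of $A$ to the span of the others. That distance is the absolute value of a standard normal variable. So $\|G\|\|A^{-1}\|\le d^C$ w.h.p. Now

$$\hat M^JG\,A^{-1}D^{-J}=U+E^JG\,A^{-1}D^{-J}.$$

The columns of the left side lie in the range of $Y$, and the last term has norm at most $2^{-J}d^C\le\delta$. Hence $\|(I-YY^T)U\|\le\delta$, and

$$\|(I-YY^T)M\|\le\|M-UDU^T\|+\delta\|D\|\le4\delta.\qquad∎$$

#### B.4.2 Proof of Lemma 4

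Use coordinates in the basis $(v_k)$, and set $\lambda_k=0$ once component $k$ has been extracted. We show by induction that after $i<K$ rounds,

$$\Big\|\mathcal T-\sum_k\lambda_kv_k^{\otimes3}\Big\|_F\le\gamma:=(30\Lambda)^i\gamma_0.$$

Assume this, and consider the next round. Note that $\Lambda\gamma\le10^{-4}$ and $\lambda_*:=\max_k\lambda_k\ge1$. For a unit vector $\theta$, let $\theta_{-j}$ be $\theta$ with coordinate $j$ removed. Say that $\theta$ is *captured by $j$* if

$$\lambda_j\ge\lambda_*/2,\qquad\theta_j>0,\qquad\phi:=\|\theta_{-j}\|/\theta_j\le1/8.$$

**Step 1. Captured vectors converge.** The vector $\mathcal T(I,\theta,\theta)$ is within $\gamma$ of $(\lambda_k\theta_k^2)_k$. If $\theta$ is captured by $j$, then $\lambda_j\ge1$, so $\lambda_j\theta_j^2\ge1/2$. The next iterate therefore has a positive $j$-th coordinate and ratio

$$\phi^+\le\frac{\lambda_*\|\theta_{-j}\|^2+\gamma}{\lambda_j\theta_j^2-\gamma}\le\frac{2\phi^2+2\gamma}{1-2\gamma}\le\frac\phi2+4\gamma.$$

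So it is still captured, and a run ends with $\phi\le2^{-J}+8\gamma\le9\gamma$. Since $1-\theta_j^3\le2\phi^2$, the endpoint satisfies

$$\|\theta-v_j\|\le9\gamma,\qquad|\mathcal T(\theta,\theta,\theta)-\lambda_j|\le\gamma+3\Lambda\phi^2\le2\gamma. \tag{12}$$

**Step 2. The selected endpoint is captured.** Fix an index $j_*$ with $\lambda_{j_*}=\lambda_*$. Any unit vector within $1/9$ of $v_{j_*}$ is captured by $j_*$. At most $19^K$ caps of this radius cover the sphere, so a uniform start lies in this cap with probability at least $19^{-K}$. W.h.p. one of the $L$ starts does.

By (12), the selected endpoint $\theta$ then has $\mathcal T(\theta,\theta,\theta)\ge\lambda_*-2\gamma$. As $\sum_k\theta_k^2=1$,

$$\max_k\lambda_k\theta_k\ge\sum_k\lambda_k\theta_k^3\ge\lambda_*-3\gamma\ge0.999\lambda_*.$$

The maximizing index $j$ has $\lambda_j\ge0.999\lambda_*$ and $\theta_j\ge0.999$. So $j$ has not yet been extracted, and $\theta$ is captured by $j$.

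**Step 3. Deflation.** By (12), the final run returns $(\hat\lambda,\hat v)$ with

$$\|\hat\lambda\hat v-\lambda_jv_j\|\le2\gamma+9\Lambda\gamma,\qquad\|\hat\lambda\hat v^{\otimes3}-\lambda_jv_j^{\otimes3}\|_F\le2\gamma+27\Lambda\gamma.$$

The first bound is at most $(30\Lambda)^K\gamma_0$, as claimed. By the second, the error after deflation is at most $30\Lambda\gamma$, which completes the induction. A union bound over the $K$ rounds finishes the proof. ∎
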